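\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{prob}{Problem}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\allowdisplaybreaks

\begin{document}
\title{Optimization-based cooperative path following on switching directed networks without a decay constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the coordinated output regulation problem of Alessandretti and Aguiar, in which constrained nonlinear agents must regulate their outputs and agree on a coordination vector. Their model predictive controller lets the optimizer modify this vector, but confines the modification to an exponentially shrinking envelope. Their convergence theorem also requires costs that are globally Lipschitz in the coordination variables, and a fixed, synchronous, delay-free network. We show that this controller can lose feasibility, and we propose one that needs neither the envelope nor the Lipschitz condition. For undisturbed agents that satisfy single-agent cost, growth, and terminal conditions, initial feasibility implies constraint satisfaction whatever messages are received. It also implies convergence on every uniformly rooted switching directed network with bounded delays and asynchronous sampling, with no small-gain condition. Under a uniform local controllability bound we obtain asymptotic stability, with an exponential rate for locally quadratic costs. In that case a variant also tolerates unbounded delays and outages, provided the recurring links form a strongly connected graph. The results are applied to 3D nonholonomic vehicles with bounded velocities or accelerations.
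\end{abstract}

\section{Introduction}
Survey and inspection missions often require several vehicles to travel along assigned paths while holding a formation. In this cooperative path-following (CPF) problem, each vehicle tracks a point on its path, and the formation is attained when the parameters of these points agree.

A common strategy is to design the path-following and coordination laws separately. Communication losses and delays are treated in this way in \cite{ghab}, and input constraints are handled by model predictive control (MPC) in \cite{hung}. Alessandretti and Aguiar \cite{AA} proposed instead to let each MPC controller add a correction $\eta$ to the rate of its path parameter. A vehicle can then leave the formation temporarily in order to reach its path sooner. Their main result, \cite[Thm.~1]{AA}, asserts convergence for general nonlinear agents from every initially feasible state.

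That result relies on the constraint
\begin{equation}\label{eq:env}
\|\eta\|\le a_\eta\exp(-\lambda_\eta(t-t_0)),
\end{equation}
which eventually suppresses the trade-off that the scheme was built to provide. It assumes costs that are globally Lipschitz in the coordination variables, uniformly in the state, which excludes the usual quadratic costs. The network is fixed, synchronous, and free of delays, and neither stability nor a rate is obtained. Moreover, the statement does not hold as written: Section~\ref{ss:ex} shows that both feasibility and boundedness can fail.

Later work lifts some of these restrictions in other settings. Han, Hou, and Ong \cite{han} allow delays and uniformly strongly connected switching graphs, for linear agents whose references evolve independently of the plant states. Poghosyan et al.\ \cite{pog} prove exponential convergence of an MPC coordination layer with horizon one on a fixed undirected graph, assuming that the path-following corrections decay exponentially. K\"ohler, M\"uller, and Allg\"ower \cite{k1,k2} cover constrained nonlinear agents and more general cooperative tasks, using sequential or iterative optimization over undirected graphs with ideal communication. We know of no earlier result for constrained nonlinear agents that leaves the transmitted variable to the optimizer and allows directed switching links, delays, and asynchronous sampling.

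This paper proves such a result by making two changes to the controller of \cite{AA}. First, each consensus increment is saturated and scheduled at the \emph{end} of the horizon, so new information never invalidates the current plan. Second, for agents that cannot follow an increment exactly, the cost ignores the part of the error that the increment accounts for. The value function of each agent then decreases regardless of its neighbors. The closed loop can be analyzed as a cascade, although regulation and coordination act on each other.

The ingredients have precedents. Extending a reference only at the end of the horizon appears in \cite{farina}. In \cite{bian}, a consensus law updates the terminal states of linear agents on a fixed graph, and a terminal equality constraint isolates that law from the optimizer. Our cost combines a penalty on the distance to a set, as in \cite{kerr}, with a filter that dominates a Lyapunov function, as in \cite{jp}. The network analysis adapts the contraction arguments of \cite{moreau,blondel,shi} to saturated, perturbed updates.

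Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} gives the controller, the results, and the counterexamples. Section~\ref{sec:cpf} treats the vehicles, and Section~\ref{sec:conc} concludes. The general results are proved in the appendices.

{\bf Notation and definitions:} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\mathcal B(r)$ for the closed ball of radius $r$, and $a_+=\max\{a,0\}$. The map $\sat_{\bar d}$ clips each component to $[-\bar d,\bar d]$. The classes $\Kinf$ and $\mathcal{KL}$ have their usual meaning. A directed graph is \emph{rooted} if some vertex has a directed path to every other vertex. The agent index $[i]$ is omitted when possible. Results of \cite{AA} are numbered as in its arXiv version.

\section{Motivating Example and Problem Statement}\label{sec:prob}
\subsection{Cooperative path-following example}
The vehicle of \cite{AA} has position $p$ and attitude $R\in SO(3)$, with
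\[
\dot p=R\,[v_1,0,0]^\top,\qquad \dot R=R\,\Omega(\omega).
\]
Here $\omega=[0,\omega_2,\omega_3]^\top$, $\Omega(\omega)$ is the cross-product matrix, and the input is $u=[v_1,\omega_2,\omega_3]^\top$. The point $c=p+R\epsilon$, with $\epsilon_1\ne0$, satisfies
\[
\dot c=R\Delta u,\qquad
\Delta=\begin{bmatrix}1&\epsilon_3&-\epsilon_2\\0&0&\epsilon_1\\0&-\epsilon_1&0\end{bmatrix},
\]
and $\Delta$ is invertible. Given a path $c_d(\gamma)$, the error $y=R^\top(c-c_d(\gamma))$ must stay in a prescribed set and tend to zero. The parameters $\gamma$ of the vehicles must reach agreement, and their rates must tend to a common value $v_d$.

\subsection{Problem definition}
Consider $n$ possibly different agents
\begin{equation}\label{eq:sys}
\dot x=f(t,x,u),\quad \dot\gamma=g(t)+u_\gamma,\quad y=h(t,x,\gamma),
\end{equation}
with $\gamma\in\mathbb R^{n_c}$, a common bounded signal $g$, and constraints $u(t)\in\mathcal U(t)$ and $y(t)\in\mathcal Y(t)$. Inputs are piecewise continuous. We assume throughout that solutions are unique and that stage costs are locally integrable along them.

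All agents start at $t_0$. Each has its own sampling instants $t_k$, with
\[
\delta_k:=t_k-t_{k-1}\in[\delta_{lb},T],\qquad \delta_{lb}>0,
\]
where $T$ is the prediction horizon. An agent transmits only the current value of $\theta(t):=\gamma(t)-\int_{t_0}^tg$, or equivalently of $\gamma$ with a time stamp. At $t_k$, $k\ge1$, agent $i$ uses one message
\[
\hat\theta^{[j]}_k=\theta^{[j]}(t')+\nu,\qquad t'\in[t_0,t_k],
\]
from each $j$ in a possibly empty set $\mathcal N_k$ of other agents. The sending time $t'$ and the error $\nu$ vary from message to message. We say that the link $j\to i$ is \emph{active} at $t_k$. Disagreement is measured by
\[
\phi(t):=\max_{i,j}\|\gamma^{[i]}(t)-\gamma^{[j]}(t)\|_\infty .
\]

\begin{prob}[Coordinated output regulation]\label{pb}
Using only local samples and these messages, choose $u$ and $u_\gamma$ so that the constraints hold, every $x$ and $y$ is bounded, and $y\to0$, $\phi\to0$, and $u_\gamma\to0$. \hfill$\square$
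\end{prob}

The problem in \cite{AA} has a fixed graph, common sampling instants, $t'=t_k$, and $\nu=0$.

\section{MPC Design and Stability Analysis}\label{sec:main}
Following \cite{AA}, we set
\begin{equation}\label{eq:eta}
u_\gamma=w+\eta,\qquad \dot\eta=v\in\mathcal V(t),
\end{equation}
where $w$ is a consensus signal and the optimizer chooses $v$.

To construct $w$, fix $\bar d>0$. For each $\delta\in[\delta_{lb},T]$, fix a piecewise continuous pulse $p_\delta:[0,\delta)\to[0,\bar p]$ with integral one. Let $w=0$ on $[t_0,t_0+T)$. At $t_k$, $k\ge1$, the agent computes
\begin{align}
\xi_k&=\theta(t_k)+\int_{t_k}^{t_{k-1}+T}w(\tau)\,d\tau,\label{eq:xik}\\
d_k&=\sat_{\bar d}\Big(\frac1{1+|\mathcal N_k|}\sum_{j\in\mathcal N_k}\big(\hat\theta_k^{[j]}-\xi_k\big)\Big),\label{eq:d}
\end{align}
and extends $w$ to $[t_{k-1}+T,t_k+T)$ by
\begin{equation}\label{eq:w}
w(\tau)=d_k\,p_{\delta_k}(\tau-t_{k-1}-T).
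\end{equation}
Thus the messages are compared with the agent's own value plus the increments it has scheduled but not yet executed.

A \emph{command} is any signal $w$ built by \eqref{eq:w} from allowed sampling instants and arbitrary vectors with $\|d_k\|_\infty\le\bar d$. Every command satisfies $\|w\|\le\bar w:=\sqrt{n_c}\,\bar d\,\bar p$. It determines a \emph{tolerance} $s$ through
\begin{equation}\label{eq:s}
\dot s=-\lambda_ss+b\|w\|,\qquad s(t_0)=0,
\end{equation}
with $\lambda_s>0$ and $b\ge0$. Hence $0\le s\le\bar s:=b\bar w/\lambda_s$. At $t_k$, both $w$ and $s$ are known over the whole horizon, and they are never revised.

Let $z=(x,\gamma,\eta)$. Given a command, a trajectory of \eqref{eq:sys}--\eqref{eq:eta} is \emph{admissible} if it satisfies the constraints on $u$, $v$, and $y$. The design uses a stage cost $L(t,z,u,v,w,s)\ge0$, a terminal cost $M(t,z,s)\ge0$, and a terminal set $\mathcal Z(t)$. The stage cost penalizes $\eta$ and an \emph{excess error} $e(t,x,\gamma,s)\ge0$. The simplest choice is $b=0$ and $e=\|y\|$.

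\begin{defn}[Open-loop MPC problem]
Problem $\mathcal P_k$ is to minimize
\[
\int_{t_k}^{t_k+T}L\,d\tau+M\big(t_k+T,\bar z(t_k+T),s(t_k+T)\big)
\]
over the admissible trajectories $\bar z$ with $\bar z(t_k)=z(t_k)$ and $\bar z(t_k+T)\in\mathcal Z(t_k+T)$. Its optimal value is $V_k$. \hfill$\square$
\end{defn}

As in \cite{AA}, the minimum is assumed to be attained whenever the problem is feasible. The optimal $u$ and $v$ are applied on $[t_k,t_{k+1})$. Constraint \eqref{eq:env} is absent. Define the total error and the size of the initial condition by
\begin{align*}
E&:=\phi+\sum_i\big(\|y\|+e+\|\eta\|+\|w\|+s\big)^{[i]},\\
r_0&:=E(t_0)+\sum_iV_0^{[i]}.
\end{align*}
We now state the main result. Its assumptions are collected in Section~\ref{ss:ass}.

\begin{thm}\label{th:main}
Suppose that, for every agent, Assumptions~\ref{a:cost}--\ref{a:term} hold and $\mathcal P_0$ is feasible.
\begin{enumerate}
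\item Whatever messages are received, every $\mathcal P_k$ is feasible, the constraints hold, $x$ and $y$ are bounded, $e\to0$, $\eta\to0$, and
\begin{equation}\label{eq:perf}
\int_{t_k}^\infty L\,dt\le V_k\le V_0 .
\end{equation}
\item Let Assumption~\ref{a:net} also hold, and let $\nu_\infty$ be the limit superior of the message errors $\|\nu\|$. There are $\nu^*>0$ and $\sigma\in\Kinf$, independent of the initial condition, such that
\[
\limsup_{t\to\infty}E(t)\le\sigma(\nu_\infty)\quad\text{if }\nu_\infty<\nu^*.
\]
In particular, Problem~\ref{pb} is solved if $\nu_\infty=0$.
\item Let Assumptions~\ref{a:net} and~\ref{a:ctrl} also hold, with exact messages. There is $\beta\in\mathcal{KL}$ such that
\begin{equation}\label{eq:KL}
E(t)\le\beta(r_0,t-t_0),\qquad t\ge t_0,
\end{equation}
for all feasible initial conditions and all sampling sequences and networks with the given bounds.
\item In the setting of item 3, suppose that for small $r$
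\begin{equation}\label{eq:pow}
\alpha(r)\ge a_1r^q,\quad\alpha_m(r)\le a_2r^q,\quad\chi(r)\le a_3r,
\end{equation}
with positive constants. Then one can take $\beta(r,\tau)=\kappa(r)\exp(-\lambda\tau)$, with $\kappa\in\Kinf$ and $\lambda>0$.
\end{enumerate}
\end{thm}

\begin{rem}
Problem $\mathcal P_0$ contains no network data. The region of attraction is therefore the product of the single-agent feasible sets, with no restriction on the initial disagreement. Assumption~\ref{a:ctrl} gives $V_0\le\alpha_m(e(t_0)+\|\eta(t_0)\|)$ for small initial errors, so \eqref{eq:KL} includes Lyapunov stability for the controller initialized as above. Items 1 and 2 do not need optimality: any feasible plan that costs no more than the shifted plan of Appendix~\ref{app:main} will do, with $V_k$ denoting its cost.
\end{rem}

\subsection{Main assumptions}\label{ss:ass}
Only Assumption~\ref{a:net} involves more than one agent.

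\begin{assum}[Costs]\label{a:cost}
There are $\bar v>0$ and $\alpha,\chi\in\Kinf$ such that $\mathcal V(t)\subseteq\mathcal B(\bar v)$ and, along admissible trajectories,
\[
L\ge\alpha(e)+\alpha(\|\eta\|),\qquad\|y\|\le\chi(e+s).
\]
\end{assum}

\begin{assum}[Growth]\label{a:grow}
Along admissible trajectories starting at $t_0$, the state $x$ is bounded whenever $e$ is bounded. Moreover, $e$ is locally absolutely continuous and, almost everywhere,
\begin{equation}\label{eq:F}
|\dot e|\le F(\bar e)(1+\|u_\gamma\|),\qquad \bar e(t):=\max_{\tau\in[t_0,t]}e(\tau).
\end{equation}
Here $F>0$ is continuous and nondecreasing, may depend on the initial state, and satisfies
\begin{equation}\label{eq:osg}
\int_0^\infty\frac{\alpha(r)}{F(r)}\,dr=\infty .
\end{equation}
\end{assum}

\begin{assum}[Terminal conditions]\label{a:term}
For every command, every $k\ge1$, and every state in $\mathcal Z(t_{k-1}+T)$, there is an admissible trajectory on $[t_{k-1}+T,t_k+T]$ that starts at this state, ends in $\mathcal Z(t_k+T)$, and satisfies
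\[
\int_{t_{k-1}+T}^{t_k+T}L\,dt+M\big|_{t_k+T}\le M\big|_{t_{k-1}+T}.
\]
\end{assum}

\begin{assum}[Network]\label{a:net}
The delays $t_k-t'$ are at most some $\bar\tau$. The network is \emph{uniformly rooted}: for some $B>0$ and every $t\ge t_0$, the links active during $(t,t+B]$ form a rooted graph.
\end{assum}

The agents need not know $n$, $B$, or $\bar\tau$. The last assumption adapts the local upper bound on the value function that is customary in MPC \cite{mayne}.

\begin{assum}[Uniform local controllability]\label{a:ctrl}
The function $F$ does not depend on the initial state. There are $\rho_0>0$ and $\alpha_m\in\Kinf$ with the following property. For every command, every $\tau\in[t_k,t_k+T)$, and every state at time $\tau$ with $\rho:=e+\|\eta\|\le\rho_0$, some admissible trajectory on $[\tau,t_k+T]$ from this state ends in $\mathcal Z(t_k+T)$ and has running plus terminal cost at most $\alpha_m(\rho)$.
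\end{assum}

\subsection{Design of the costs}\label{ss:ex}
We first show that the costs of \cite{AA} can be kept. They consist of stage costs $l(t,x,u,\gamma,u_\gamma)$ and $l_c(\eta,v)$, and terminal costs $m(t,x,\gamma)$ and $m_\eta\|\eta\|^2/2$. Assumptions 1--5 of \cite{AA}, as they are used there, provide the following.
\begin{itemize}
\item[(a)] The sets $\mathcal U(t)$ and $\mathcal V(t)$ are uniformly bounded, and $\mathcal B(\lambda_\eta r_\eta)\subseteq\mathcal V(t)$. The functions $f$ and $\nabla h$ are uniformly bounded for bounded $x$. Also $\|x(t)\|\le C(x_0)+\sigma_y(\sup_{[t_0,t]}\|y\|)$, with $\sigma_y$ continuous and increasing.
\item[(b)] We have $l\ge\alpha_s(\|y\|)$ and $l_c\ge\alpha_c(\|\eta\|)$ with $\alpha_s,\alpha_c\in\Kinf$, and $l_c(\eta,-\lambda_\eta\eta)\le m_\eta\lambda_\eta\|\eta\|^2$.
\item[(c)] Let $\hat t\ge t_0+T$, $y(\hat t)\in\mathcal Y_{aux}(\hat t)$, and $u_\gamma=\hat\eta\exp(-\lambda_\eta(t-\hat t))$ with $\|\hat\eta\|\le r_\eta$. Then a feedback $k_{aux}$ keeps $u\in\mathcal U$ and $y\in\mathcal Y_{aux}\subseteq\mathcal Y$, and gives $m|_t+\int_{\hat t}^tl\le m|_{\hat t}$.
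\end{itemize}

\begin{prop}\label{p:old}
Let (a)--(c) hold with $r_\eta>0$. Take $b=0$, $e=\|y\|$, $L=l+l_c$, $M=m+m_\eta\|\eta\|^2/2$, and
\[
\mathcal Z(t)=\{z:y\in\mathcal Y_{aux}(t),\ \|\eta\|\le r_\eta\}.
\]
For suitable $p_\delta$ and $\bar d$, Assumptions~\ref{a:cost}--\ref{a:term} hold, except possibly for \eqref{eq:osg}. Condition \eqref{eq:osg} holds too if $\mathcal Y(t)$ is uniformly bounded.

Under \eqref{eq:osg}, items 1 and 2 of Theorem~\ref{th:main} remain valid if $w$ is initialized on $[t_0,t_0+T)$ with the first consensus signal of \cite{AA}. They then apply to every initial condition that is feasible for the controller of \cite{AA}. \hfill$\square$
\end{prop}

The Lipschitz condition \cite[Assumption~6]{AA} is not used. The next two examples show that some change of controller is necessary and that \eqref{eq:osg} cannot simply be omitted. In both, $t_k=k$, $T=1$, $g=0$, $l_c=\eta^2$, $\lambda_\eta=m_\eta=1$, $r_\eta=1/2$, and $\mathcal U=\mathcal V=[-1,1]$.

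\begin{exmp}[Loss of feasibility]
Take two agents $\dot x=u$, $y=x-c(\gamma)$, where $c$ is smooth and bounded, $|c'|\le1$, and $c(\gamma)=\gamma$ on $[-30,30]$. Let $\mathcal Y=\mathcal Y_{aux}=[-1,1]$, $l=|y|$, $m=2|y|$, and $k_{aux}=c'(\gamma)u_\gamma-y/2$. Use the linear consensus law of \cite[Prop.~1]{AA} with gain $1/10$, and let $a_\eta=1/10$. All assumptions of \cite{AA} hold. On $[k,k+1]$ that controller predicts and applies
\[
\dot\gamma^{[i]}=\big(\gamma^{[j]}(k)-\gamma^{[i]}(k)\big)/10+\eta^{[i]},\qquad|\eta^{[i]}|\le0.1 .
\]
Start from $y=\eta=0$, $\gamma^{[1]}=0$, and $\gamma^{[2]}=19$. The first problems are feasible, since $\eta=0$ and $u=\pm1$ give $|y|\le0.9$. Whichever feasible inputs are applied, $\gamma^{[1]}(1)\in[1.8,2]$ and $\gamma^{[2]}(1)-\gamma^{[1]}(1)\in[15,15.4]$. Every prediction made at $t_1$ then has $\gamma^{[1]}(2)\in[3.2,3.64]$ and $x^{[1]}(2)\le2$, which violates the output constraint. The second problem is infeasible. \hfill$\square$
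\end{exmp}

\begin{exmp}[Loss of boundedness]
Let $\ell_k=(2+\ln2k)\exp(2-k)$, which is less than one for $k\ge4$. Let $a(t)=k$ on $[k,k+\ell_k)$, $k\ge4$, and $a(t)=0$ elsewhere, so that $a$ is integrable. Consider a single agent with state $(y,x_2)$, unaffected by its inputs:
\begin{align*}
\dot y&=\exp(x_2)\big(\min\{a(t),|x_2|+2\}-y\big),\\
\dot x_2&=\exp(x_2)(y-x_2)_+ .
\end{align*}
Solutions exist for all time, $x_2$ is nondecreasing, and $|x_2(t)|\le|x_2(0)|+\sup_{[0,t]}|y|$. With $l=|y|$ and $m=\exp(-x_2)|y|+\int_t^\infty a$, we have $\dot m\le-l$. Hence all assumptions of \cite{AA} hold with $\mathcal Y=\mathcal Y_{aux}=\mathbb R$.

Start from $(0,2)$, so that $y\ge0$. Suppose $x_2(k)\ge k-2$, which is true for $k=4$. In the time scale $d\tau=\exp(x_2)\,dt$, the $k$th pulse lasts at least $2+\ln2k$, and $dy/d\tau=k-y$ during it. After $\ln2k$ units we have $y\ge k-1/2$, and after two more we have $x_2\ge k-1$. By induction, $y$ is unbounded under every controller. \hfill$\square$
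\end{exmp}

Condition (c) with $r_\eta>0$ is restrictive. Applied repeatedly, it requires the agent to absorb infinitely many jumps of $\dot\gamma$ at finite total cost, which cannot be expected of a vehicle with inertia. With the tolerance, it suffices to regulate the agent locally when $u_\gamma=0$.

\begin{prop}\label{p:new}
Let $N(t,x,\gamma)\ge0$ be locally Lipschitz and $b$-Lipschitz in $\gamma$, with $\|h\|\le\chi(N)$ for some $\chi\in\Kinf$. Let $k_N(t,x,\gamma)$ be a feedback and $\bar N>0$. Suppose that on $\{N<\bar N\}$:
\begin{itemize}
\item $k_N\in\mathcal U(t)$ and $h\in\mathcal Y(t)$;
\item the upper directional derivative of $N$ along $(1,f(t,x,k_N),g)$ is at most $-\lambda_sN$;
\item for bounded $u_\gamma$, solutions with $u=k_N$ exist, with piecewise continuous input, for as long as they remain in this set.
\end{itemize}
Choose $p_\delta=1/\delta$ and positive $c_N,r_\eta,\lambda_\eta,\bar d$ with $c_N<\bar N$ and $b(r_\eta+\bar w)\le\lambda_sc_N$. Let $\mathcal B(\lambda_\eta r_\eta)\subseteq\mathcal V(t)\subseteq\mathcal B(\bar v)$. For \emph{any} weights $Q,Q_c>0$ and $Q_u,Q_v\ge0$, set
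\begin{align*}
e&=(N-s)_+,\qquad\mathcal Z=\{N\le c_N,\ \|\eta\|\le r_\eta\},\\
L&=Qe^2+Q_u\|u-k_N\|^2+Q_c\|\eta\|^2+Q_v\|v\|^2,\\
M&=\frac Q{\lambda_s}e^2+\frac{Q_c+Q_v\lambda_\eta^2+Qb^2/\lambda_s^2}{2\lambda_\eta}\|\eta\|^2 .
\end{align*}
Suppose finally that, along admissible trajectories, $x$ is bounded whenever $N$ is, and $|\dot N|\le C(1+N)^3(1+\|u_\gamma\|)$ for a constant $C$. Then Assumptions~\ref{a:cost}--\ref{a:term} and~\ref{a:ctrl} hold with quadratic $\alpha$ and $\alpha_m$. \hfill$\square$
\end{prop}

\subsection{Consensus law and network conditions}
Uniform rootedness cannot be weakened if \eqref{eq:KL} is to hold from every starting time. The argument is that of \cite{moreau}. Take synchronous sampling, no delays, and agents that have zero-error states for every $\gamma$. If the network is not uniformly rooted, there are arbitrarily long intervals in which two disjoint groups receive nothing from outside. Start at the beginning of such an interval with $e=\eta=0$, with $\gamma=0$ in one group and $\gamma=1$ for all other agents. Then $V_0=0$, so $\eta\equiv0$, and $d_k=0$ in both groups during the interval. Thus $\phi\ge1$ throughout it, although $r_0=1$.

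Convergence alone needs no uniformity if each agent waits for the rearmost one. Replace \eqref{eq:d} by the componentwise rule
\begin{equation}\label{eq:min}
d_k=-\sat_{\bar d}\Big(\max_{j\in\mathcal N_k}\big(\xi_k-\hat\theta_k^{[j]}\big)_+\Big),
\end{equation}
with $d_k=0$ if $\mathcal N_k$ is empty. This is a saturated form of minimum consensus; see, e.g., \cite{cortes}.

\begin{thm}\label{th:min}
Suppose that, for every agent, Assumptions~\ref{a:cost}--\ref{a:term}, Assumption~\ref{a:ctrl}, and \eqref{eq:pow} hold, and $\mathcal P_0$ is feasible. Let the messages be exact, and let the links that deliver messages with arbitrarily late sending times form a strongly connected graph. Then the controller with \eqref{eq:min} solves Problem~\ref{pb}. No bound on delays or outages is required.
\end{thm}

\section{Cooperative path following for 3D nonholonomic vehicles}\label{sec:cpf}
Let each path be bounded and twice continuously differentiable, with $\|c_d'\|\le c_1$ and $\|c_d''\|\le c_2$. Let $g=v_d$, and let $\mathcal Y$ be $\mathbb R^3$ or a ball $\mathcal B(r_y)$ with $r_y>0$.

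\subsection{Bounded velocities}
The error satisfies $\dot y=-\Omega y+\Delta u-R^\top c_d'(\gamma)\dot\gamma$. For $K>0$, take
\[
k_{aux}=\Delta^{-1}\Big(R^\top c_d'(\gamma)(v_d+u_\gamma)-\frac{Ky}{1+\|y\|}\Big).
\]
Let $\mathcal U$ be bounded and contain the ball of radius $\|\Delta^{-1}\|(c_1(|v_d|+r_\eta)+K)$. For every signal with $|u_\gamma|\le r_\eta$, this feedback is feasible and gives $\frac d{dt}\|y\|=-K\|y\|/(1+\|y\|)$. It therefore leaves $\mathcal Y_{aux}:=\mathcal Y$ invariant, and $\dot m=-l$ for
\begin{align*}
l&=Q\|y\|^2+Q_u\|u-k_{aux}\|^2,\\
m&=(Q/K)\big(\|y\|^2/2+\|y\|^3/3\big).
\end{align*}
Take $l_c=Q_c\eta^2+Q_vv^2$, $m_\eta\lambda_\eta=Q_c+Q_v\lambda_\eta^2$, and $\mathcal V$ as in (a). Proposition~\ref{p:old} applies, and $F$ can be taken constant because $y^\top\Omega y=0$. The same feedback with $v=-\lambda_\eta\eta$ verifies Assumption~\ref{a:ctrl} and \eqref{eq:pow}, for any positive $\rho_0\le r_\eta-\bar w$ with $\mathcal B(\rho_0)\subseteq\mathcal Y$.

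Consequently, under Assumption~\ref{a:net} and with exact messages, the fleet converges exponentially from \emph{every} configuration that satisfies the output constraints, when started with $\eta(t_0)=0$. This holds for all weights $Q,Q_c>0$ and $Q_u,Q_v\ge0$.

\subsection{Bounded accelerations}
Now let $u$ be a state, with $\dot u=a$ and $\|a\|\le a_{max}$. Then $\ddot c=R(\Omega\Delta u+\Delta a)$. Define
\[
\tilde y=c-c_d(\gamma),\qquad\zeta=\tilde y+\dot c-c_d'(\gamma)v_d,
\]
and $N=(\|\tilde y\|^2+\|\zeta\|^2)^{1/2}$. We have $\|y\|\le N$, and $N$ is Lipschitz in $\gamma$ with $b=2c_1+c_2|v_d|$. For $u_\gamma=0$, the feedback
\[
k_N=\Delta^{-1}\big(R^\top(c_d''v_d^2+\tilde y-2\zeta)-\Omega\Delta u\big)
\]
gives $\dot{\tilde y}=\zeta-\tilde y$ and $\dot\zeta=-\zeta$, so $\dot N\le-N/2$. On $\{N<\bar N\}$ we have $\|\dot c\|\le S:=c_1|v_d|+\sqrt2\bar N$ and
\[
\|k_N\|\le\|\Delta^{-1}\|\big(c_2v_d^2+\sqrt5\bar N+\|\Delta^{-1}\|S^2\big).
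\]
Both constraints therefore hold there for small $\bar N$, provided that
\[
a_{max}>\|\Delta^{-1}\|\big(c_2+\|\Delta^{-1}\|c_1^2\big)v_d^2 .
\]
Along any admissible trajectory, $|\dot N|\le C(1+N)^2+b|u_\gamma|$, and a bound on $N$ bounds the state. Proposition~\ref{p:new} applies with $\lambda_s=1/2$ and $\chi(r)=r$. All single-agent hypotheses of Theorems~\ref{th:main} and~\ref{th:min} thus hold whenever $\mathcal P_0$ is feasible, also in fleets that mix the two vehicle types.

\section{Conclusions}\label{sec:conc}
Scheduling consensus increments at the end of the horizon, and tolerating the error they cause, makes the feasibility and cost decrease of each agent independent of the network. Under the stated single-agent conditions, this gives convergence and stability on uniformly rooted networks without a decay constraint or a small-gain condition. The price is that the consensus action is rate-limited and postponed by up to one horizon. Plant disturbances and constraints that couple different agents are not treated here.

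\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We first analyze one agent under an arbitrary command, using the shifting argument of MPC \cite{mayne}. We then treat $\eta$ as a perturbation of the consensus law, by means of Lemma~\ref{l:con} in Appendix~\ref{app:con}.

{\bf Recursive feasibility and cost decrease.} Let $\mathcal P_{k-1}$ be feasible. Since $t_k\le t_{k-1}+T$, the state at $t_k$ is the predicted one. The signals $w$ and $s$ on $[t_k,t_{k-1}+T)$ are unchanged, so the rest of the optimal trajectory remains admissible and has the same cost. Extending it by Assumption~\ref{a:term} gives a feasible plan for $\mathcal P_k$, and
\begin{equation}\label{eq:dec}
V_k\le V_{k-1}-\int_{t_{k-1}}^{t_k}L\,dt .
\end{equation}
By induction, the closed loop exists and is admissible for all time. Summing \eqref{eq:dec} gives \eqref{eq:perf}.

{\bf Boundedness and convergence of $e$ and $\eta$.} Let $A(r)=\int_0^r\alpha$. If $\psi\ge0$ is $K$-Lipschitz and $\alpha(\psi)$ is integrable, then
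\begin{equation}\label{eq:A}
A(\psi(t))\le K\int_t^\infty\alpha(\psi)\,d\tau .
\end{equation}
Indeed, $\liminf_{\tau\to\infty}\psi(\tau)=0$ and $|\frac d{d\tau}A(\psi)|\le K\alpha(\psi)$ almost everywhere. Taking $\psi=\|\eta\|$ and $K=\bar v$ shows that
\[
1+\|u_\gamma\|\le U_0:=1+\bar w+A^{-1}(\bar vV_0).
\]

Let $\Psi(r)=\int_0^r\alpha/F$, which is of class $\Kinf$ by \eqref{eq:osg}. The running maximum $\bar e$ is locally absolutely continuous. At almost every time, either $\dot{\bar e}=0$, or $\bar e=e$ and $\dot{\bar e}=\dot e$. Hence $\frac d{dt}\Psi(\bar e)\le U_0\alpha(e)$, and
\[
e(t)\le R_0:=\Psi^{-1}\big(\Psi(e(t_0))+U_0V_0\big).
\]
Thus $x$ and $y$ are bounded, and $e$ is Lipschitz with constant $K_0=F(R_0)U_0$. By \eqref{eq:A},
\begin{equation}\label{eq:tail}
A(e(t))\le K_0\int_t^\infty\! L,\qquad A(\|\eta(t)\|)\le\bar v\int_t^\infty\! L .
\end{equation}
Both right-hand sides tend to zero. This proves item 1, for every command.

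{\bf Coordination.} Fix a component of $\gamma$ and use the notation of Lemma~\ref{l:con}. Let $\nu^*=\mu d_*/C$, and put $D_l=D(t_0+lH)$ and $\varepsilon_l=\varepsilon(t_0+lH)$. Then
\begin{equation}\label{eq:rec}
D_{l+1}\le D_l-\mu\min\{D_l,d_*\}+C\varepsilon_l .
\end{equation}
Since $\eta\to0$, we have $\varepsilon_l\to\nu_\infty<\nu^*$. For large $l$, the sequence $D_l$ therefore decreases by a fixed amount while it exceeds $d_*$, and it cannot leave $[0,d_*]$. Eventually $D_{l+1}\le(1-\mu)D_l+C\varepsilon_l$, so $\limsup D_l\le C\nu_\infty/\mu$.

By \eqref{eq:l1} and \eqref{eq:l3}, the limits superior of $\phi$ and $\|d_k\|$ are at most a constant times $\nu_\infty$. By \eqref{eq:w} and \eqref{eq:s}, the same holds for $\|w\|$ and $s$. Since $e\to0$ and $\|y\|\le\chi(e+s)$, item 2 follows.

{\bf Decay of the value function.} Let $\tau\in[t_k,t_{k+1})$, and suppose $\rho(\tau)=e(\tau)+\|\eta(\tau)\|\le\rho_0$. Follow the optimal plan of $\mathcal P_k$ until $\tau$, and then the trajectory of Assumption~\ref{a:ctrl}. Optimality gives $V_k\le\int_{t_k}^\tau L+\alpha_m(\rho(\tau))$, so \eqref{eq:dec} yields $V_{k+1}\le\alpha_m(\rho(\tau))$. Hence, on the whole interval,
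\[
\rho(\tau)\ge\min\{\rho_0,\alpha_m^{-1}(V_{k+1})\}.
\]
Since $L\ge\alpha(\rho/2)$, inequality \eqref{eq:dec} implies $\Theta(V_{k+1})\le V_k$, where
\[
\Theta(V):=V+\delta_{lb}\,\alpha\big(\tfrac12\min\{\rho_0,\alpha_m^{-1}(V)\}\big).
\]
This function is of class $\Kinf$, and $\Theta(V)>V$ for $V>0$. The iterates of its inverse therefore decrease to zero, and
\begin{equation}\label{eq:V}
V_k\le\Theta^{-k}(r_0).
\end{equation}
This estimate holds for every command.

{\bf Stability.} Call $\psi(r,\tau)\ge0$ a \emph{decaying bound} if
\begin{itemize}
\item it is nondecreasing in $r$;
\item for each $r$, it is bounded and tends to zero as $\tau\to\infty$;
\item $\sup_\tau\psi(r,\tau)\to0$ as $r\to0$.
\end{itemize}
These properties are preserved by sums, bounded time shifts, suprema over future times, composition with $\Kinf$ functions, and the filter \eqref{eq:s}.

Since $F$ is now fixed, $K_0$ is bounded by a continuous nondecreasing function of $r_0$. For $t\in[t_k,t_{k+1})$ we have $k\ge(t-t_0)/T-1$. Thus \eqref{eq:perf}, \eqref{eq:tail}, and \eqref{eq:V} give decaying bounds, evaluated at $(r_0,t-t_0)$, for $e$ and $\|\eta\|$. As the messages are exact, $\varepsilon$ has a decaying bound $\bar\varepsilon$ that is nonincreasing in time.

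Define $\bar D_l(r)$ by $\bar D_0=r$ and equality in \eqref{eq:rec}, with $\bar\varepsilon(r,lH)$ in place of $\varepsilon_l$. The right-hand side of \eqref{eq:rec} is increasing in $D_l$, and $D_0\le\phi(t_0)\le r_0$. Hence $\bar D_l$ is nondecreasing in $r$, and $D_l\le\bar D_l(r_0)$. The coordination step shows that $\bar D_l(r)\to0$. For small $r$, induction gives
\[
\bar D_l(r)\le\max\{r,C\bar\varepsilon(r,0)/\mu\}\le d_* .
\]
So $D$ has a decaying bound, by \eqref{eq:l1}. The value $w(t)$ is either zero or bounded by $\bar p\|d_k\|$ for some $t_k\in(t-T,t]$. By \eqref{eq:l3}, \eqref{eq:s}, and Assumption~\ref{a:cost}, $E$ has a decaying bound $\psi$ as well.

We may take $\psi$ nonincreasing in $\tau$, and extend it by $\psi(r,0)$ for $\tau<0$. Then
\[
\beta(r,\tau)=r\exp(-\tau)+\int_1^2\!\!\int_{\tau-1}^\tau\psi(ar,\tau')\,d\tau'\,da
\]
is of class $\mathcal{KL}$ and dominates $\psi$. This proves item 3.

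{\bf Exponential rate.} Under \eqref{eq:pow}, for small $V$ and $r$,
\[
\Theta(V)\ge\Big(1+\frac{\delta_{lb}a_1}{2^qa_2}\Big)V,\qquad A(r)\ge\frac{a_1r^{q+1}}{q+1}.
\]
For each $r$, the bounds on $V_k$, $e$, and $\|\eta\|$ therefore decay exponentially, at rates independent of $r$. So does $\bar D_l(r)$, which eventually obeys a linear recursion with factor $1-\mu$. The remaining steps preserve this property, because $\chi(r)\le a_3r$ near zero.

Thus $\psi(r,\tau)\le K_1(r)\exp(-2\lambda\tau)$ for some $\lambda>0$ and a finite nondecreasing function $K_1$. Taking the geometric mean with $\psi(r,\tau)\le\beta(r,0)$ gives
\[
\psi(r,\tau)\le\sqrt{K_1(r)\beta(r,0)}\,\exp(-\lambda\tau).
\]
The first factor is nondecreasing and tends to zero with $r$, so it is dominated by some $\kappa\in\Kinf$. \hfill$\blacksquare$

\section{Analysis of the consensus laws}\label{app:con}
\subsection{Representation of the messages}
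Both laws act componentwise, so we fix one component and treat $\theta$, $\eta$, and $d_k$ as scalars. For each agent define
\begin{equation}\label{eq:xi}
\xi(t)=\theta(t_0)+\int_{t_0}^t\eta+\sum_{k\ge1:\,t_k\le t}d_k,
\end{equation}
with $\xi(t_0^-)=\xi(t_0)$. By \eqref{eq:xik} and \eqref{eq:w}, $\xi(t_k^-)=\xi_k$ and $\xi(t_k)=\xi_k+d_k$.

Let $t'\in(t_{k-1}+T,t_k+T]$. By time $t'$, the first $k-1$ pulses and a fraction $\vartheta\in[0,1]$ of the $k$th have been executed. Hence
\begin{equation}\label{eq:rep}
\theta(t')=(1-\vartheta)\xi(t_k^-)+\vartheta\xi(t_k)+\int_{t_k}^{t'}\eta,
\end{equation}
where $t'-T\le t_k<t'$. For $t'\in[t_0,t_0+T]$, formula \eqref{eq:rep} holds with $k=0$. We call $t_k$ the \emph{reference instant} of a message sent at $t'$. It strictly precedes the time at which the message is used. Under Assumption~\ref{a:net}, it does so by at most $\Lambda:=T+\bar\tau$.

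\subsection{Robustness analysis}
Let $D(t)$ be the diameter of the set of values $\xi^{[i]}(\tau)$ and $\xi^{[i]}(\tau^-)$, over all agents and all $\tau\in[\max\{t_0,t-\Lambda\},t]$. Let $\varepsilon(t)$ be the supremum of all $\|\eta^{[i]}(\tau)\|$ with $\tau\ge\max\{t_0,t-\Lambda\}$ and of all errors $\|\nu\|$ in messages used at or after $t$. Put $d_*=\min_i\bar d^{[i]}$.

\begin{lem}\label{l:con}
Let Assumption~\ref{a:net} hold, and let $d_k$ be given by \eqref{eq:d}. Set
\begin{align*}
H&=n(\Lambda+B),& J&=n\lceil H/\delta_{lb}\rceil,\\
\mu&=n^{-J}/2,& C&=2H+2J(T+1).
\end{align*}
Then, for $t\ge t_0$,
\begin{align}
D(\tau)&\le D(t)+C\varepsilon(t),\qquad\tau\in[t,t+H],\label{eq:l1}\\
D(t+H)&\le D(t)-\mu\min\{D(t),d_*\}+C\varepsilon(t).\label{eq:l2}
\end{align}
Moreover,
\begin{equation}\label{eq:l3}
\begin{aligned}
|\theta^{[i]}(t)-\theta^{[j]}(t)|&\le D(t)+C\varepsilon(t),\\
|d_k|&\le D(t_k)+C\varepsilon(t_k).
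\end{aligned}
\end{equation}
\end{lem}

\begin{IEEEproof}
The bounds \eqref{eq:l3} follow directly from \eqref{eq:rep} and \eqref{eq:d}. For the others, fix $t$, and let $[m_-,m_+]$ be the smallest closed interval containing the values that define $D(t)$.

\emph{Removing the perturbations.} An update applies the map
\[
G(\xi,\hat\theta)=\xi+\sat_{\bar d}\Big(\frac{\sum_j(\hat\theta^{[j]}-\xi)}{1+|\mathcal N_k|}\Big).
\]
This map is nondecreasing in each argument, vanishes at zero, and commutes with adding a constant to all arguments. It is therefore $1$-Lipschitz in the maximum norm, and its value lies between its smallest and largest arguments.

Define a comparison system $\xi_\circ$ that agrees with $\xi$ up to time $t$. Afterwards it is constant between samples and is updated by the same maps $G$. Its messages are the convex combinations in \eqref{eq:rep}, evaluated on $\xi_\circ$, without the integral and without $\nu$. Then $\xi_\circ$ stays in $[m_-,m_+]$.

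Consider the largest deviation $|\xi^{[i]}-\xi_\circ^{[i]}|$ over all agents and all past times. Between samples it grows at rate at most $\varepsilon(t)$. At a sampling instant it grows by at most $(T+1)\varepsilon(t)$. The interval $(t,t+H]$ contains at most $J$ sampling instants in total, so the deviation is at most $C\varepsilon(t)/2$ there. This proves \eqref{eq:l1}.

\emph{Contraction of the comparison system.} The value of $G$ is either at most the average of its arguments or equal to $\xi-\bar d$. If all arguments are at most $m_+$, it follows that
\begin{equation}\label{eq:gap}
m_+-G\ge\min\{d_*,(m_+-a)/n\}
\end{equation}
for each argument $a$, including $\xi$.

Let $\ell=\min\{D(t)/2,d_*\}$, and let $J(\tau)$ count the distinct sampling instants of all agents in $(t,\tau]$. Call agent $i$ \emph{low} at $\tau\ge t$ if
\[
m_+-\xi_\circ^{[i]}(\tau)\ge\ell\,n^{-J(\tau)} .
\]
Define \emph{high} symmetrically, using $m_-$. At time $t$, every agent is low or high. By \eqref{eq:gap} with $a=\xi$, a low agent remains low.

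Put $\tau_l=t+l(\Lambda+B)$. Suppose that $j$ is low at $\tau_l$ and that $j\to i$ is active at some $\tau\in(\tau_l+\Lambda,\tau_{l+1}]$. The reference instant lies in $(\tau_l,\tau)$, so the message is at least $\ell\,n^{1-J(\tau)}$ below $m_+$. By \eqref{eq:gap}, agent $i$ is low at $\tau$. The same statements hold for high agents.

The links active in $(\tau_l+\Lambda,\tau_{l+1}]$ have a root, which belongs to one of the two classes at $\tau_l$. Unless that class contains all agents, some link leaves it, and it gains a member. The sizes of the two classes initially sum to at least $n$, and they sum to at most $2n-2$ while neither contains all agents. Hence one class contains all agents at $\tau_{n-1}$.

Since $t+H-\Lambda>\tau_{n-1}$, the values of $\xi_\circ$ on $[t+H-\Lambda,t+H]$, including left limits, have diameter at most
\[
D(t)-\ell\,n^{-J}\le D(t)-\mu\min\{D(t),d_*\}.
\]
Adding twice the deviation gives \eqref{eq:l2}.
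\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:min}}
Rule \eqref{eq:min} generates a command, so item 1 of Theorem~\ref{th:main}, \eqref{eq:tail}, and \eqref{eq:V} apply. By \eqref{eq:pow}, every $\eta^{[i]}$ decays exponentially. Thus $I(t)=\int_{t_0}^t\max_i|\eta^{[i]}|$ is bounded.

Let $m_0=\min_i\theta^{[i]}(t_0)$. We claim that $\xi^{[i]}(t)\ge m_0-I(t)$ for all $i$ and $t$. This holds at $t_0$ and is preserved between samples. If it holds before a sampling instant $t$, then by \eqref{eq:rep} every message used at $t$ is at least $m_0-I(t)$. The updated value is no smaller than the minimum of the old value and the messages, which proves the claim.

Since $d_k\le0$, the claim and \eqref{eq:xi} give $\sum_k|d_k|<\infty$. Hence $w$, $s$, $y$, and $u_\gamma$ tend to zero, and $\xi^{[i]}$ and $\theta^{[i]}$ have a common limit $\theta_\infty^{[i]}$. If $j\to i$ delivers messages with arbitrarily late sending times, then $d_k\to0$ in \eqref{eq:min} forces $\theta^{[i]}_\infty\le\theta^{[j]}_\infty$. By strong connectivity, all limits coincide. \hfill$\blacksquare$

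\section{Analysis of the cost designs}
\subsection{Proof of Proposition~\ref{p:old}}
Assumption~\ref{a:cost} holds with $\alpha=\min\{\alpha_s,\alpha_c\}$ and $\chi(r)=r$. By (a), a bound on $\bar e(t)$ bounds $x(t)$, and hence $f$ and $\nabla h$. Differentiating $y=h(t,x,\gamma)$ then gives \eqref{eq:F}. If $\mathcal Y(t)$ is uniformly bounded, so is $\bar e$. In that case $F$ can be taken constant, and \eqref{eq:osg} holds.

Let $p_\delta(\tau)$ vanish on $[0,\delta/2)$ and be proportional to $\exp(-\lambda_\eta\tau)$ on $[\delta/2,\delta)$. With $\varkappa=1-\exp(-\lambda_\eta\delta_{lb}/2)$, we can take $\bar p=\lambda_\eta/\varkappa$. Choose $\bar d$ so that $\bar w\le\varkappa r_\eta$.

On the interval of Assumption~\ref{a:term}, use $v=-\lambda_\eta\eta$, which is feasible by (a). At the midpoint, $\|\eta\|\le(1-\varkappa)r_\eta$. On each half of the interval, $u_\gamma=\eta+w$ is therefore an exponential of rate $\lambda_\eta$ with initial norm at most $r_\eta$. Apply (c) on each half. By (b), also $\frac d{dt}(m_\eta\|\eta\|^2/2)\le-l_c$. Adding these inequalities proves Assumption~\ref{a:term}.

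Finally, let $w$ be any bounded piecewise continuous signal on $[t_0,t_0+T)$. Since $s\equiv0$, the proof of item 1 changes only in the bound on $w$. Add the constant $\int_{t_0}^{t_0+T}w$ to \eqref{eq:xi}. Then $\xi(t_k^-)=\xi_k$ still holds, and \eqref{eq:rep} holds for $t'>t_0+T$. Lemma~\ref{l:con} thus holds at all times after $t_0+\Lambda$, which suffices for item 2. With the initialization in the statement, $\mathcal P_0$ is the first problem of \cite{AA} with \eqref{eq:env} deleted, so its feasible set is no smaller. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{p:new}}
Since $N\le e+s$, Assumption~\ref{a:cost} holds with $\alpha(r)=\min\{Q,Q_c\}r^2$. Since also $s\le\bar s$ and $|\dot s|\le b\bar w$, Assumption~\ref{a:grow} holds with $F(r)=C'(1+r)^3$ for a constant $C'$. Here \eqref{eq:osg} follows from $\int_0^\infty r^2(1+r)^{-3}dr=\infty$.

Start in $\mathcal Z$ at any time, and use $u=k_N$ and $v=-\lambda_\eta\eta$. While $N<\bar N$, we have almost everywhere
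\[
\dot N\le-\lambda_sN+b\|\eta\|+b\|w\|\le-\lambda_s(N-c_N).
\]
Thus $\mathcal Z$ is invariant and the trajectory is admissible. Subtracting \eqref{eq:s} from the first inequality cancels the command, so $\dot e\le-\lambda_se+b\|\eta\|$ wherever $e>0$. Therefore
\[
\frac d{dt}\frac{Qe^2}{\lambda_s}\le-2Qe^2+\frac{2Qb}{\lambda_s}e\|\eta\|\le-Qe^2+\frac{Qb^2}{\lambda_s^2}\|\eta\|^2 .
\]
Adding the derivative of the second term of $M$ gives $\dot M\le-L$, which proves Assumption~\ref{a:term}.

Let $\rho_0=\min\{r_\eta,c_N-\bar s\}$, which is positive. Every state with $e+\|\eta\|\le\rho_0$ lies in $\mathcal Z$. From such a state, the trajectory above costs at most the initial value of $M$, which is bounded by a constant times $(e+\|\eta\|)^2$. This proves Assumption~\ref{a:ctrl}. \hfill$\blacksquare$

\end{document}
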